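\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sT}{\mathsf T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{Optimal transport onto super log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60B, 60H; Secondary 28C, 49Q22}
\keywords{super log-concave measures, measure transport, Caffarelli's theorem,
Wiener space, Kato's inequality, Hodge Laplacian}
\maketitle

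\begin{abstract}
\noindent
We prove that the Brenier maps from the finite dimensional projections of
the Wiener measure onto those of any $\alpha$-super log-concave probability,
$\alpha>0$, converge. The limit is a cyclically monotone transport which is
$\alpha^{-1/2}$-Lipschitz along the Cameron--Martin space and does not depend
on the basis. No smoothness, absolute continuity or finiteness of the cost is
assumed. The main tool is a dimension free stability estimate for each
coordinate of the Brenier map from a Gaussian to a log-concave measure. It
covers Gaussian convolution and, for super log-concave targets, linear
perturbations that are small in operator norm. We also construct a cyclically
monotone map, other than the identity, which preserves the Wiener measure.
\end{abstract}

\section{Introduction}
\noindent
Two theorems tie log-concave measures to measure transportation. By the first,
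the Gaussian measure of $\R^n$ is carried onto any probability by a unique
gradient of a convex function (cf.\ \cite{Bre,McC}). By the second, this map is
a contraction when the target has a log-concave Gaussian density
(cf.\ \cite{Caf}). Feyel and \"Ust\"unel extended both to the Wiener space, for
absolutely continuous targets at finite transport distance
(cf.\ \cite{FU1,FU2}). In \cite{FU3} they introduced the super log-concave
measures on an infinite dimensional space, which are defined through their
finite dimensional projections, and obtained a logarithmic Sobolev inequality
by applying Caffarelli's theorem to each projection. Whether the contractions
themselves have a limit is a different matter. A super log-concave measure may
be singular to the Wiener measure and at infinite distance from it, so that
there is nothing to minimize, and a Lipschitz bound gives no compactness in
infinite dimension. The problem of optimal transport at infinite distance was
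posed by Kolesnikov and Zaev \cite[Problem 1.3]{KZ1}, who treated classes of
quasi-product, exchangeable and stationary Gibbs measures (cf.\ also
\cite{KZ2}). Transports which are not gradients, such as the triangular and the
Brownian ones, are studied in \cite{KR,MS}.

We show that the finite dimensional Brenier maps from the Wiener measure
converge for \emph{every} $\alpha$-super log-concave target with $\alpha>0$
(Theorems \ref{cyl-thm} and \ref{main-thm}). The limit is cyclically monotone
and $\alpha^{-1/2}$-Lipschitz along the Cameron--Martin space. It is independent
of the approximating subspaces, hence it commutes with all the orthogonal
symmetries of the target. We need neither a product structure nor an upper bound
on the Hessian of the potential. For instance, the target may be any weak limit
of the standard Gaussian measure of $\R^{\mathbb N}$ conditioned on convex sets.

For a Gaussian target the Brenier map is the square root of the covariance, and
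our theorem reduces to the strong continuity of the operator square root. In
finite dimension we prove a nonlinear counterpart of its norm continuity. Write
$T_\nu$ for the Brenier map from the standard Gaussian measure $\gamma$ onto
$\nu$. If $\rho$ is centered and $1$-super log-concave, $A_0,A_1$ are linear
contractions and $\|A_1-A_0\|\le\eps$, then
$$
\sup_{|h|=1}\big\|(T_{A_1\rho}-T_{A_0\rho})\cdot h\big\|_{L^2(\gamma)}
\le\eps\Big(17+3\sqrt{\log(1+1/\eps)}\Big)
$$
in every dimension (Theorem \ref{kato-thm}). For $\rho=\gamma$ this is an
inequality of Kato's type for the absolute value of an operator \cite{Kato}. A
similar bound holds for the convolution of an arbitrary log-concave probability
with a Gaussian of variance $\eps^2$ (Theorem \ref{heat-thm}). The stability
estimates known to us (cf.\ \cite{Gig,LM,Ruan,WW}) allow more general targets,
but they are expressed through the Wasserstein distance, which here may be as
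large as $\eps\sqrt n$. They do not isolate a single coordinate, and this is
what the passage to infinite dimension requires.

The proofs use the Hessian metric of the transport, whose curvature was studied
in \cite{Kol,KK}. The new point is to express the variation of the map through
the Hodge Laplacian of this metric on \emph{two-forms}. Its inverse has a
stochastic representation which gives bounds in operator norm and a localized
energy identity.

Finally we show that monotonicity alone does not single out the limit: there is
a cyclically monotone map, different from the identity, which preserves the
Wiener measure (Theorem \ref{nonunique-thm}). Thus the uniqueness half of
Brenier's theorem fails in infinite dimension, and it is the convergence that
makes our transport canonical.

\section{Preliminaries and notations}
\noindent
We denote by $\gamma$, or $\gamma_n$, the standard Gaussian measure of $\R^n$.
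The norm of $L^p$ is $\|\cdot\|_p$, the operator norm is $\|\cdot\|$ and $W_2$
is the quadratic Wasserstein distance. For complex vectors, $p\cdot q$ is
bilinear and $|p|^2=\bar p\cdot p$.

A Radon measure on $\R^n$ is log-concave if it has a log-concave density on some
affine subspace. It is $\alpha$-super log-concave ($\alpha$-s.l.c.) if its
product with $e^{\alpha|y|^2/2}$ is log-concave. We always take $\alpha>0$, and
we use the same words for random vectors. The class of $\alpha$-s.l.c.\
probabilities is stable under linear contractions, weak limits and
multiplication by log-concave densities (cf.\ \cite{BL,FU3}). The
Brascamp--Lieb inequality \cite{BL} states that, for a probability
$\nu=e^{-V}dy$ with $V''>0$,
\begin{equation}\label{BL}
\Var_\nu f\le\int (V'')^{-1}\nabla f\cdot\nabla f\,d\nu .
\end{equation}
By approximation, if $R$ is positive definite and $e^{Ry\cdot y/2}\rho(dy)$ is
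log-concave, then the covariance $\Gamma$ of the probability $\rho$ satisfies
\begin{equation}\label{cov}
\Gamma\le R^{-1},\qquad\text{hence}\qquad \Gamma R\,\Gamma\le\Gamma .
\end{equation}

For $\nu$ with a finite second moment, $T_\nu=\nabla\Phi$ is the Brenier map
from $\gamma$ onto $\nu$. The map $\nu\mapsto T_\nu$ is continuous from $W_2$ to
$L^2(\gamma)$ (cf.\ \cite{Vil}). If $\nu$ is $\alpha$-s.l.c., then $T_\nu$ is
$\alpha^{-1/2}$-Lipschitz. If $\nu=e^{-V}dy$ with $V$ smooth and
$b^{-2}I\le V''\le a^{-2}I$, then $\Phi$ is smooth and
$aI\le\nabla^2\Phi\le bI$ (cf.\ \cite{Caf,CF}). The following lemma is a form of
the stability argument of \cite{Gig}.

\begin{lemma}\label{gap-lemma}
Let $\Psi$ be of class $C^2$, with $\nabla^2\Psi\ge cI$, $c>0$, and
$\nabla\Psi\in L^2(\gamma)$. Define
$\cD(x,y)=\sup_z\{z\cdot y-\Psi(x+z)+\Psi(x)\}$. Then
$$
\int\cD(x,T_\nu(x))\,d\gamma\le\frac1{2c}\,W_2\big(\nu,(\nabla\Psi)\gamma\big)^2 .
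$$
If moreover $\nabla^2\Psi\le CI$, then
$\|T_\nu-\nabla\Psi\|_2\le\sqrt{C/c}\;W_2(\nu,(\nabla\Psi)\gamma)$.
\end{lemma}
\begin{proof}
Since $\cD(x,y)=\Psi(x)+\Psi^*(y)-x\cdot y$, the Brenier coupling minimizes the
integral of $\cD$ among all couplings of $\gamma$ and $\nu$. We have
$\cD\le|y-\nabla\Psi(x)|^2/2c$, which gives the first claim. Under the
additional hypothesis $\cD\ge|y-\nabla\Psi(x)|^2/2C$, which gives the second.
\end{proof}

\noindent
Throughout, $(W,H,\mu)$ is an infinite dimensional abstract Wiener space and
$\delta h$ is the Wiener integral of $h\in H$. For a finite dimensional subspace
$F\subset H$ with orthonormal basis $(f_j)$, we write $P_F$ for the orthogonal
projection and $w_F=\sum_j\delta f_j(w)f_j$.

\section{Transport of log-concave measures in finite dimension}

\subsection{Differential forms of the Hessian metric}
Let $\nu=e^{-V}dy$, where $V$ is smooth and $V''$ lies between two positive
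multiples of the identity. Put $T=T_\nu=\nabla\Phi$ and $M=\nabla^2\Phi$. We
regard $x$ and $y=T(x)$ as two charts of one manifold, and the derivatives of
$V$ are always evaluated at $y$. The Riemannian metric $M=\sum_i dx_i\,dy_i$ is
complete. Vectors and forms are written in the chart $x$, with norms
$|p|_M^2=M\bar p\cdot p$ for vectors and $|\phi|_*^2=M^{-1}\phi\cdot\phi$ for
real one-forms. The scalar product of forms in $L^2(\gamma)$ is
$\langle\cdot,\cdot\rangle$. Thus, for a two-form $\eta$,
$$
\langle\eta,\phi\wedge\psi\rangle=\int\eta(M^{-1}\phi,M^{-1}\psi)\,d\gamma .
$$
Let $d^*$ be the formal adjoint of $d$ and let $\Delta=(d+d^*)^2$. On a complete
manifold, $d+d^*$ and its powers are essentially self-adjoint on the smooth
forms of compact support \cite{Che}; the weight changes only terms of order
zero. We keep the same symbols for the closures. Define
$$
L=\sum_{i,j}(M^{-1})_{ij}\partial_i\partial_j-\nabla V\cdot\nabla,\qquad
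\partial^k=\sum_j(M^{-1/2})_{jk}\partial_j,\qquad C_k=M^{-1}\partial^kM .
$$
The operators $L$ and $\partial^k$ act on each component. For a one-form we also
put $\tilde\partial^k\phi=M\partial^k(M^{-1}\phi)=\partial^k\phi-C_k^*\phi$.

\begin{lemma}\label{forms-lemma}
On functions $\Delta=-L$. On smooth one-forms and two-forms,
\begin{align}
\Delta\phi(p)&=-L\phi(p)+\sum_k\partial^k\phi(C_kp)+\phi(V''Mp),\label{D1}\\
\Delta\eta(p,q)&=-L\eta(p,q)+\sum_k\big[\partial^k\eta(C_kp,q)
 +\partial^k\eta(p,C_kq)\big]\label{D2}\\
&\qquad+\eta(V''Mp,q)+\eta(p,V''Mq).\nonumber
\end{align}
Moreover
\begin{gather}
\Delta(\phi\wedge\psi)=\Delta\phi\wedge\psi+\phi\wedge\Delta\psi
-\sum_k\big(\partial^k\phi\wedge\tilde\partial^k\psi
+\tilde\partial^k\phi\wedge\partial^k\psi\big),\label{product}\\
\Delta(y\cdot h)=x\cdot h,\qquad -LM+\sum_k(\partial^kM)C_k+MV''M=I,\label{riccati}
\end{gather}
and, for $\phi$ of compact support,
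\begin{equation}\label{bochner}
\begin{split}
\langle\Delta\phi,\phi\rangle
&=\int\Big(\sum_k|\partial^k\phi|_*^2+|V''^{1/2}\phi|^2\Big)d\gamma\\
&=\int\Big(\sum_k|\tilde\partial^k\phi|_*^2+|M^{-1}\phi|^2\Big)d\gamma .
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Let $D_i=\sum_j(M^{-1})_{ij}\partial_j$ be the derivative in $y_i$. Since
$T\gamma=\nu$, its adjoint is $D_i^*=-D_i+V_i$, and $-L=\sum_iD_i^*\partial_i$.
The coframes $(dx_i)$ and $(dy_i)$ are dual to each other for the metric.
Pairing a form written in the $dx_i$ with the differential of a form written in
the $dy_i$, we obtain $d^*=\sum_iD_i^*\iota_i$, where $\iota_i$ is the
contraction with $\partial/\partial x_i$. As $d=\sum_jdx_j\wedge\partial_j$, it
follows that
$$
\Delta=-L+\sum_{i,j}[\partial_j,D_i^*]\,dx_j\wedge\iota_i .
$$
By the symmetry of $\nabla^3\Phi$,
$$
[\partial_j,D_i^*]=\sum_l\big(M^{-1}(\partial_jM)M^{-1}\big)_{il}\partial_l+(V''M)_{ij}
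=\sum_k(C_k)_{ij}\partial^k+(V''M)_{ij}.
$$
This gives (\ref{D1}) and (\ref{D2}), and the Leibniz rule gives
(\ref{product}).

For a test function $f$ we have
$\langle d(y\cdot h),df\rangle=\int h\cdot\nabla f\,d\gamma=\int f\,x\cdot h\,d\gamma$.
This is the first identity of (\ref{riccati}). The second is
$\Delta\,d(y\cdot h)=d(x\cdot h)$, written out with (\ref{D1}).

Take $p=M^{-1}\phi$ in (\ref{D1}) and integrate. The term with $L$ gives
$$
\sum_k\int\partial^k\phi\cdot\big(M^{-1}\partial^k\phi-C_kM^{-1}\phi\big)\,d\gamma,
$$
whose last part cancels the first order term of (\ref{D1}). This proves the
first line of (\ref{bochner}). The computation did not use the particular form
of $\gamma$, so we may exchange the two charts. Then $V''$ is replaced by $I$
and the components of $\phi$ by those of $M^{-1}\phi$, which gives the second
line.
\end{proof}

\noindent
We now represent $\Delta^{-1}$ by a damped stochastic transport, in the spirit
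of the Feynman--Kac formula for forms (cf.\ \cite{IW}). Let $B,\tilde B$ be
independent Brownian motions in $\R^n$, let $\zeta=B+i\tilde B$, and consider
\begin{equation}\label{sde}
\begin{split}
dX_t&=\sqrt2\,M^{-1/2}dB_t-\nabla V\,dt,\\
dp_t&=-V''Mp_t\,dt-\frac1{\sqrt2}\sum_kC_kp_t\,d\zeta^k_t ,
\end{split}
\end{equation}
with all coefficients evaluated at $X_t$. The diffusion $X$ has generator $L$.
Its coefficients are smooth and of linear growth, so it does not explode, and it
leaves $\gamma$ invariant. We denote by $q_t$ a second solution of the linear
equation, driven by the same noise.

\begin{lemma}\label{sde-lemma}
Let $p_0$ be bounded. Almost surely,
\begin{equation}\label{decay}
\frac d{dt}|p_t|_M^2=-|p_t|^2-|V''^{1/2}Mp_t|^2 .
\end{equation}
In particular $|p_t|_M^2\le e^{-t/b}|p_0|_M^2$ if $M\le bI$. For every constant
real matrix $N$,
\begin{equation}\label{energy}
\EE\int_0^\infty\big(\bar p_t\cdot Np_t+V''M\bar p_t\cdot NMp_t\big)dt
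=\EE[\bar p_0\cdot NMp_0].
\end{equation}
The operator $\Delta$ has a bounded inverse on one-forms and on two-forms, and
\begin{equation}\label{green}
(\Delta^{-1}\omega)(x)(p_0,q_0)=\EE_x\int_0^\infty\omega(X_t)(p_t,q_t)\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi_t=Mp_t$. By It\^o's formula and (\ref{riccati}),
$$
d\xi_t=-p_t\,dt+\frac1{\sqrt2}\sum_k(\partial^kM)p_t\,d\bar\zeta^k_t .
$$
Both $\bar p$ and $\xi$ are driven by $\bar\zeta$, whose brackets vanish. Hence
$\bar p\cdot N\xi$ has the drift $-\bar p\cdot Np-V''\bar\xi\cdot N\xi$. For
$N=I$ its martingale part is zero, because
$C_k\bar p\cdot Mp=\bar p\cdot(\partial^kM)p$. This proves (\ref{decay}). For
general $N$ the process and its drift are therefore bounded and decay
exponentially, and (\ref{energy}) follows by taking expectations.

The brackets of $\zeta$ also vanish. So, for a smooth two-form $\eta$ of compact
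support, It\^o's formula and (\ref{D2}) show that
$$
\eta(X_t)(p_t,q_t)+\int_0^t\Delta\eta(X_r)(p_r,q_r)\,dr
$$
is a martingale. Denote the right side of (\ref{green}) by $\mathcal G\omega$.
Letting $t\to\infty$ we get $\mathcal G\Delta\eta=\eta$. The operator
$\mathcal G$ is bounded on $L^2(\gamma)$, by the exponential decay and the
invariance of $\gamma$, so this identity extends to the domain of $\Delta$. A
self-adjoint operator with a bounded left inverse is invertible. The proof for
one-forms is the same.
\end{proof}

\subsection{Variation of the transport map}
Let $Y$ be a centered $\alpha$-s.l.c.\ vector in $\R^m$ and let $G$ be an
independent standard Gaussian vector in $\R^n$. For $\tau$ in a compact interval
put
\begin{equation}\label{path}
Z_\tau=A_\tau Y+s_\tau G,
\end{equation}
where the matrix $A_\tau$ and the number $s_\tau>0$ are affine in $\tau$. We
often omit the index $\tau$, and a dot denotes the derivative in $\tau$. Let
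$\nu=e^{-V}dy$ be the law of $Z$, and define
$$
\Gamma(y)=\Cov(Y\mid Z=y),\qquad v(y)=\EE[\dot Z\mid Z=y].
$$
Differentiating the Gaussian kernel gives $\EE[G\mid Z]=s\nabla V(Z)$ and
\begin{equation}\label{hess}
V''=s^{-2}I-s^{-4}A\Gamma A^*,\qquad v'=s^{-2}\dot A\,\Gamma A^*+s\dot s\,V'' .
\end{equation}
By (\ref{cov}), $\Gamma\le(\alpha I+s^{-2}A^*A)^{-1}$. Hence $v'$ is bounded and
\begin{equation}\label{pinch}
\big(s^2+\|A\|^2/\alpha\big)^{-1}I\le V''\le s^{-2}I,\qquad
sI\le M\le\big(s^2+\|A\|^2/\alpha\big)^{1/2}I .
\end{equation}
So the previous subsection applies to $T_\tau=T_{\nu_\tau}$. Let $\omega$ be the
differential of the one-form $v(T)\cdot dx$, that is,
\begin{equation}\label{omega}
\omega(p,q)=v'Mp\cdot q-v'Mq\cdot p .
\end{equation}

\begin{proposition}\label{var-prop}
The curve $\tau\mapsto T_\tau$ is Lipschitz in $L^2(\gamma)$. Put
$\eta=\Delta^{-1}\omega$. For almost every $\tau$, every Lipschitz function $f$
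and every $h\in\R^n$,
\begin{equation}\label{variation}
\int f\,\big(v(T)-\dot T\big)\cdot h\,d\gamma
=\langle\eta,df\wedge d(y\cdot h)\rangle
=\EE\int_0^\infty\omega(X_t)(q_t,p_t)\,dt ,
\end{equation}
where $X_0$ has law $\gamma$, $p_0=h$ and $q_0=M^{-1}\nabla f(X_0)$.
\end{proposition}
\begin{proof}
The curve $\nu_\tau$ is Lipschitz for $W_2$, so the first claim follows from
Lemma \ref{gap-lemma} and (\ref{pinch}). Fix a point of differentiability and
let $u=(v(T)-\dot T)\cdot dx$. As $\dot T$ is a limit of gradients, $du=\omega$
in the sense of distributions. For a test function $\varphi$, differentiating
$\int\varphi(T_\tau)d\gamma=\EE\varphi(Z_\tau)$ gives
$\langle u,d(\varphi\circ T)\rangle=0$. Since $T$ is a diffeomorphism, $d^*u=0$.

Thus $u$ is in the domain of $d+d^*$, and $u-(d+d^*)\eta$ is in its kernel. The
component of degree one, $u-d^*\eta$, is then in the kernel of $\Delta$, so it
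vanishes by Lemma \ref{sde-lemma}. Pairing $u=d^*\eta$ with $f\,d(y\cdot h)$
gives the first equality for test functions $f$. It extends to Lipschitz
functions by density. The second equality is (\ref{green}).
\end{proof}

\begin{proposition}\label{speed-prop}
Let $\tau$ be as in Proposition \ref{var-prop}, and assume that
$|v'\xi|\le\lambda|V''^{1/2}\xi|$ at every point and for every vector $\xi$. Let
$|h|=1$ and $b^2=\Var(Z\cdot h)$. Then
$$
\|\dot T\cdot h\|_2\le\lambda\Big(5+\sqrt{\log(b/s)}\Big).
$$
\end{proposition}
\begin{proof}
From (\ref{omega}),
$$
|\omega(p,q)|\le\lambda\big(|V''^{1/2}Mp|\,|q|+|p|\,|V''^{1/2}Mq|\big).
$$
Integrating along (\ref{sde}) and using the Cauchy--Schwarz inequality with
(\ref{decay}), we get the pointwise bound $|\eta(p,q)|\le\lambda|p|_M|q|_M$.

Next pair (\ref{product}) with $\eta$, for $\phi,\psi$ of compact support. Since
$\Delta\eta=\omega$, the two bounds just obtained show that
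$|\langle\eta,\Delta\phi\wedge\psi+\phi\wedge\Delta\psi\rangle|$ is at most
$$
\lambda\int\Big(\sum_k|\partial^k\phi|_*|\tilde\partial^k\psi|_*
+|V''^{1/2}\phi|\,|M^{-1}\psi|\Big)d\gamma
$$
plus the same expression with $\phi$ and $\psi$ exchanged. By (\ref{bochner}),
$$
|\langle\eta,\Delta\phi\wedge\psi+\phi\wedge\Delta\psi\rangle|
\le2\lambda\langle\Delta\phi,\phi\rangle^{1/2}\langle\Delta\psi,\psi\rangle^{1/2},
$$
and this extends by closure to the domain of $\Delta$. For functions $f,g$ in
the domain of $\Delta^{3/2}$ define
$$
\cW(f,g)=\langle\eta,df\wedge dg\rangle,\qquad
\cZ(f,g)=\cW(\Delta f,g)+\cW(f,\Delta g).
$$
Taking $\phi=df$ and $\psi=dg$, we obtain
\begin{equation}\label{WZ}
\begin{split}
|\cW(f,g)|&\le\lambda\|\Delta^{1/2}f\|_2\|\Delta^{1/2}g\|_2,\\
|\cZ(f,g)|&\le2\lambda\|\Delta f\|_2\|\Delta g\|_2 .
\end{split}
\end{equation}

Let $f$ be a test function with $\|f\|_2=1$, and let $g=y\cdot h$. By
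(\ref{riccati}) and (\ref{pinch}), $\|\Delta g\|_2=1$ and
\begin{gather*}
\|\Delta^{3/2}g\|_2^2=\int M^{-1}h\cdot h\,d\gamma\le\frac1s,\\
s\le\|\Delta^{1/2}g\|_2^2=\int Mh\cdot h\,d\gamma=\int(x\cdot h)\,g\,d\gamma\le b .
\end{gather*}
Write $f_t=e^{-t\Delta}f$ and $g_t=e^{-t\Delta}g$. Since
$\frac d{dt}\cW(f_t,g_t)=-\cZ(f_t,g_t)$,
\begin{align*}
\cW(f,g)={}&\cW(f_b,g_b)+\cZ\Big(\int_0^sf_t\,dt,\,g\Big)\\
&+\int_0^s\cZ(f_t,g_t-g)\,dt+\int_s^b\cZ(f_t,g_t)\,dt .
\end{align*}
The spectral theorem gives
\begin{gather*}
\|\Delta^{1/2}f_b\|_2\le b^{-1/2},\qquad
\Big\|\Delta\int_0^sf_t\,dt\Big\|_2=\|f-f_s\|_2\le1,\\
\|\Delta(g_t-g)\|_2\le\sqrt{t/s},\qquad
\int_0^\infty t\,\|\Delta f_t\|_2^2\,dt\le\frac14 .
\end{gather*}
By (\ref{WZ}) and the Cauchy--Schwarz inequality, the four terms are bounded by
$\lambda$, $2\lambda$, $\lambda$ and $\lambda\sqrt{\log(b/s)}$ respectively. By
(\ref{variation}), their sum bounds $\|(v(T)-\dot T)\cdot h\|_2$. Finally
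$v\cdot h$ is centered under $\nu$, so (\ref{BL}) gives
$\|v(T)\cdot h\|_2\le\lambda$.
\end{proof}

\subsection{Dimension free stability}
\begin{thm}\label{heat-thm}
Let $\rho$ be a log-concave probability on $\R^n$, and let $\rho^\eps$ be its
convolution with the centered Gaussian measure of covariance $\eps^2I$. Let
$|h|=1$, and let $\sigma^2$ be the variance of $y\cdot h$ under $\rho$. Then
$$
\|(T_{\rho^\eps}-T_\rho)\cdot h\|_2\le\eps\Big(6+\sqrt{\log(1+\sigma/\eps)}\Big).
$$
\end{thm}
\begin{proof}
Multiply $\rho$ by $e^{-\alpha|y|^2/2}$, normalize and recenter. By the
continuity of $\nu\mapsto T_\nu$, it suffices to prove the claim for this
measure and let $\alpha\to0$. Consider the path $Z_s=Y+sG$ for
$0<s_0\le s\le\eps$. Here $v'=sV''$ and $V''\le s^{-2}I$, so we may take
$\lambda=1$. The speed of $T\cdot h$ is therefore at most
$$
5+\sqrt{\log(1+\sigma/s)}\le5+\sqrt{\log(1+\sigma/\eps)}+\sqrt{\log(\eps/s)} .
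$$
The integral of the last term over $(0,\eps)$ is $\eps\sqrt\pi/2<\eps$.
Integrate and let $s_0\to0$.
\end{proof}

\begin{thm}\label{kato-thm}
Let $\rho$ be a centered probability on $\R^m$, let $A_0,A_1:\R^m\to\R^n$ be
linear and let $\eps>0$. Assume that the measure
$$
\exp\Big(\frac{|(A_1-A_0)y|^2}{2\eps^2}\Big)\rho(dy)
$$
is log-concave. This holds if $\rho$ is $\alpha$-s.l.c.\ and
$\|A_1-A_0\|\le\eps\sqrt\alpha$. Let $|h|=1$, and let $\sigma^2$ be the larger of
the variances of $A_0y\cdot h$ and $A_1y\cdot h$ under $\rho$. Then
$$
\|(T_{A_1\rho}-T_{A_0\rho})\cdot h\|_2\le\eps\Big(17+3\sqrt{\log(1+\sigma/\eps)}\Big).
$$
\end{thm}
\begin{proof}
As before, we first multiply $\rho$ by a Gaussian factor and recenter. Put
$J=A_1-A_0$ and consider (\ref{path}) with $A_\tau=A_0+\tau J$ and $s=\eps$.
Applying (\ref{cov}) to the conditional law of $Y$ given $Z$, we find
$\Gamma(J^*J+A^*A)\Gamma\le\eps^2\Gamma$. With $Q=\eps^{-2}A\Gamma A^*$, formula
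(\ref{hess}) gives
$$
v'^*v'=\eps^{-4}A\Gamma J^*J\,\Gamma A^*\le Q-Q^2\le I-Q=\eps^2V'' .
$$
So Proposition \ref{speed-prop} applies with $\lambda=\eps$ and
$b\le\sigma+\eps$. The maps at the two ends of the path thus differ, in the
direction $h$, by at most $\eps(5+\sqrt{\log(1+\sigma/\eps)})$. Theorem
\ref{heat-thm} removes the Gaussian convolution at each end.
\end{proof}

\begin{remark}
For $\rho=\gamma$ we have $T_{A\rho}=(AA^*)^{1/2}$, and the supremum over $h$ of
the left side is $\|(A_1A_1^*)^{1/2}-(A_0A_0^*)^{1/2}\|$. The absolute value is
not Lipschitz in operator norm \cite{Kato}, so the last factor in Theorem
\ref{kato-thm} cannot be replaced by a constant. We do not claim that its order
is optimal; in the linear case it can be lowered \cite{AP}.
\end{remark}

\section{Infinite dimensional case}
\noindent
It is convenient to begin without an ambient space.

\begin{definition}
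An $\alpha$-s.l.c.\ process is a linear family $(Y_h,h\in H)$ of centered random
variables such that $Y_F=\sum_jY_{f_j}f_j$ is $\alpha$-s.l.c.\ for every finite
dimensional $F\subset H$, where $(f_j)$ is an orthonormal basis of $F$. If $T_F$
is the Brenier map from the standard Gaussian measure of $F$ onto the law of
$Y_F$, we put
$$
\sT_F(h)(w)=(T_F(w_F),h)_H .
$$
\end{definition}

\noindent
By scaling, we take $\alpha=1$ in the proofs. Fix $\eps\in(0,1]$, and let
$G,G'$ be isonormal Gaussian processes on $H$, independent of each other and of
$Y$. Put $S=Y+\eps G$ and let $\cS$ be the sigma algebra generated by $S$. For
$F_0\subset F$ and $0\le\tau\le1$, define on $F$
\begin{equation}\label{interp}
A_\tau=P_{F_0}+\tau(I-P_{F_0}),\qquad
Z_\tau=A_\tau S_F+\eps(I-A_\tau^2)^{1/2}G'_F ,
\end{equation}
and let $\Gamma_\tau=\Cov(Y_F\mid Z_\tau)$. The pair $(Y_F,Z_\tau)$ has the same
law as $(Y_F,A_\tau Y_F+\eps G_F)$, so the results on the path (\ref{path})
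apply to it. In particular $0\le\Gamma_\tau\le I$. The next lemma adapts the
construction of quasicentral approximate units (cf.\ \cite{Arv}) to a random
operator.

\begin{lemma}\label{cutoff-lemma}
Let $h\in H$ and $\kappa>0$. There are a finite dimensional subspace $F_0$ and a
deterministic operator $K$, with $0\le K\le P_{F_0}$ and $Kh=h$, such that
$$
\EE\,\|[K,\Gamma_\tau]\|\le\kappa
$$
for every finite dimensional $F\supset F_0$ and every $\tau\in[0,1]$.
\end{lemma}
\begin{proof}
By (\ref{cov}) and martingale convergence, $\Var(Y_k\mid\cS)\le|k|^2$ for every
$k\in H$. Hence there is a random operator $0\le\Gamma\le I$ on $H$ with
$(\Gamma k,l)=\Cov(Y_k,Y_l\mid\cS)$.

Fix an integer $r\ge12/\kappa$. Let $Q_0=0$ and let $Q_1$ be the projection onto
$\R h$. By dominated convergence we can choose increasing finite rank
projections $Q_j$ with $\EE\|(I-Q_{j+1})\Gamma Q_j\|\le1/r$. Put
$K=r^{-1}\sum_{j=1}^rQ_j$. We have $[\Gamma,Q_j]=R_j-R_j^*$, where
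$R_j=(I-Q_j)\Gamma Q_j$. Up to an error of expected norm at most $2/r$, the
operator $R_j$ equals $(Q_{j+1}-Q_j)\Gamma(Q_j-Q_{j-1})$. These blocks act
between mutually orthogonal subspaces, so their sum has norm at most one.
Therefore
$$
\EE\|[K,\Gamma]\|\le6/r\le\kappa/2 .
$$

Let $F_0$ contain the range of $K$, and put $m_k=\EE[Y_k\mid\cS]$. For
$k,l\in F$, conditioning first on $S$ and $G'$ gives
$$
(\Gamma_\tau k,l)=\EE[(\Gamma k,l)\mid Z_\tau]+\Cov(m_k,m_l\mid Z_\tau).
$$
Since $\Var(m_l\mid Z_\tau)\le\Var(Y_l\mid Z_\tau)\le|l|^2$, the last term is at
most $|l|\Var(m_k\mid Z_\tau)^{1/2}$ in absolute value. Moreover
$P_{F_0}Z_\tau=S_{F_0}$. Consequently
$$
\|\Gamma_\tau k-P_F\Gamma k\|_2\le
\big\|\Gamma k-\EE[\Gamma k\mid S_{F_0}]\big\|_2+\big\|m_k-\EE[m_k\mid S_{F_0}]\big\|_2 .
$$
The right side does not depend on $F$ or $\tau$, and it tends to zero along any
increasing sequence of subspaces $F_0$ with dense union. Apply this to an
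orthonormal basis of the range of $K$. We can then fix $F_0$ so that
$\EE\|(\Gamma_\tau-P_F\Gamma)K\|\le\kappa/4$ for all $F$ and $\tau$. It remains
to note that
$\|[K,\Gamma_\tau]\|\le\|[K,\Gamma]\|+2\|(\Gamma_\tau-P_F\Gamma)K\|$.
\end{proof}

\begin{thm}\label{cyl-thm}
Let $Y$ be an $\alpha$-s.l.c.\ process, $\alpha>0$. There is a linear map
$\sT:H\to L^2(\mu)$ such that, for every $h\in H$,
$$
\sT_{F_n}(h)\to\sT(h)\quad\text{in }L^2(\mu)
$$
whenever $F_n$ are finite dimensional subspaces with $P_{F_n}\to I$ strongly.
The processes $(\sT(h),h\in H)$ and $(Y_h,h\in H)$ have the same law.
\end{thm}
\begin{proof}
Let $|h|=1$ and $\eps,\kappa\in(0,1]$. Denote by $\sT^\eps_F(h)$ the variable
associated with $S_F$ in place of $Y_F$. Take $K$ and $F_0$ from Lemma
\ref{cutoff-lemma}, and let $F\supset F_0$. We first prove that
\begin{equation}\label{cauchy}
\|\sT^\eps_F(h)-\sT^\eps_{F_0}(h)\|_2^2\le C\sqrt\kappa ,
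\end{equation}
where, here and below, $C$ depends only on $\eps$.

Consider the path (\ref{interp}). For $\tau=1$ its law is that of $S_F$. For
$\tau=0$ it is the product of the law of $S_{F_0}$ with a Gaussian measure on
$F\ominus F_0$, so the Brenier map splits. As $h\in F_0$, the function
$f=(T_1-T_0)\cdot h$, evaluated at $w_F$, is the difference in (\ref{cauchy}).
By (\ref{pinch}), $V''\ge I/2$ and $\eps I\le M\le\sqrt2I$. In particular $f$ is
$2\sqrt2$-Lipschitz.

Fix $\tau$, let $X,p,q$ be as in Proposition \ref{var-prop}, and put
$\xi_t=Mp_t$. By Lemma \ref{sde-lemma},
\begin{equation}\label{exp}
|p_t|+|\xi_t|+|q_t|+|Mq_t|\le Ce^{-t/4}.
\end{equation}
Let $\theta_t=\|[K,\Gamma_\tau]\|$, with $\Gamma_\tau$ evaluated at
$T_\tau(X_t)$. This point has the law of $Z_\tau$, so $\EE\theta_t\le\kappa$.

Put $N=I-K$ on $F$ and apply (\ref{energy}) to $N^2$. The right side vanishes,
because $Nh=0$. As in the localization formula for Schr\"odinger operators, we
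write
$$
V''\bar\xi\cdot N^2\xi=V''N\bar\xi\cdot N\xi+[N,V'']\bar\xi\cdot N\xi .
$$
The operator $K$ commutes with $A_\tau$, so
$[N,V'']=\eps^{-4}A_\tau[K,\Gamma_\tau]A_\tau$ by (\ref{hess}). With
(\ref{exp}) we obtain
\begin{equation}\label{local}
\EE\int_0^\infty\Big(|Np_t|^2+\frac12|N\xi_t|^2\Big)dt
\le\eps^{-4}\,\EE\int_0^\infty\theta_t|\xi_t|^2dt\le C\kappa .
\end{equation}

The velocity $v$ takes its values in $F\ominus F_0$, so $v\cdot h=0$. Since
$I-P_{F_0}=(I-P_{F_0})N$, we have
$$
v'=\eps^{-2}(I-P_{F_0})N\Gamma_\tau A_\tau,\qquad
N\Gamma_\tau A_\tau=\Gamma_\tau A_\tau N-[K,\Gamma_\tau]A_\tau .
$$
It follows from (\ref{omega}) that
$$
|\omega(q_t,p_t)|\le\eps^{-2}\Big(|Mq_t|\,|Np_t|
+|q_t|\big(|N\xi_t|+\theta_t|\xi_t|\big)\Big).
$$
Combining this with (\ref{variation}), (\ref{exp}) and (\ref{local}), we get
$|\int f\,\dot T\cdot h\,d\gamma|\le C\sqrt\kappa$ for almost every $\tau$.
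Integration in $\tau$ gives (\ref{cauchy}).

By Theorem \ref{heat-thm}, for every $F\ni h$,
$$
\|\sT_F^\eps(h)-\sT_F(h)\|_2\le\eps\Big(6+\sqrt{\log(1+1/\eps)}\Big).
$$
Choosing first $\eps$ and then $\kappa$, we see that $(\sT_F(h))$ is a Cauchy
net, the finite dimensional subspaces being ordered by inclusion. Call its limit
$\sT(h)$. Linearity and the equality of the laws pass to the limit.

Finally let $P_{F_n}\to I$ strongly. Fix a finite dimensional $F_0$ and put
$F_n'=F_0\oplus(F_n\cap F_0^\perp)$. Since
$F_n=(P_{F_n}F_0)\oplus(F_n\cap F_0^\perp)$, we have
$\|P_{F_n}-P_{F_n'}\|\to0$. Apply Theorem \ref{kato-thm} to these two
projections on the space $F_n+F_n'$. It gives
$\|\sT_{F_n}(h)-\sT_{F_n'}(h)\|_2\to0$. As $F_n'\supset F_0$ and $F_0$ is
arbitrary, $\sT_{F_n}(h)\to\sT(h)$.
\end{proof}

\noindent
We return to the setting of \cite[Section 4]{FU3}. Let $E$ be a separable
Fr\'echet space in which $H$ is continuously and densely embedded; it need not
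carry $\mu$. Let $(e_i)\subset E^\star$ be an orthonormal basis of $H$, let
$H_n$ be the span of $e_1,\dots,e_n$, and put
$\pi_ny=\sum_{i\le n}\langle y,e_i\rangle e_i$.

\begin{definition}
A probability $\rho$ on $E$ is $\alpha$-s.l.c.\ if $\pi_ny\to y$ for
$\rho$-almost every $y$ and each $\pi_n\rho$ is $\alpha$-s.l.c.\ on $H_n$. A
measurable map $T:W\to E$ is cyclically monotone if, for all
$k_0,\dots,k_r\in\bigcup_nH_n$ with $k_r=k_0$,
\begin{equation}\label{cyc}
\sum_{j<r}\langle T(w+k_j),k_{j+1}-k_j\rangle\le0\qquad\mu\text{-almost surely}.
\end{equation}
\end{definition}

\begin{thm}\label{main-thm}
Let $\rho$ be an $\alpha$-s.l.c.\ probability on $E$, $\alpha>0$. Let $T_n(w)$
be the value at $w_{H_n}$ of the Brenier map from the standard Gaussian measure
of $H_n$ onto $\pi_n\rho$. Then $(T_n)$ converges in probability in $E$, and
coordinatewise in $L^2(\mu)$, to a map $T$ with the following properties:
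\begin{enumerate}
\item $T\mu=\rho$, and $T$ is cyclically monotone;
\item for every $k\in H$, almost surely $T(w+k)-T(w)\in H$ and
$$
|T(w+k)-T(w)|_H\le\alpha^{-1/2}|k|_H;
$$
\item $T$ is the same for all the bases in which $\rho$ is $\alpha$-s.l.c.
\end{enumerate}
\end{thm}
\begin{proof}
Let $a_i$ be the mean of $\langle y,e_i\rangle$ under $\rho$. By (\ref{cov}),
the series $Y_h=\sum_i(h,e_i)(\langle y,e_i\rangle-a_i)$ converges in
$L^2(\rho)$. Each $Y_F$ is a limit of orthogonal projections of the vectors
$Y_{H_n}$, so $Y$ is an $\alpha$-s.l.c.\ process. We have
$T_n=\sum_{i\le n}(a_i+\sT_{H_n}(e_i))e_i$. Define
$$
T=\sum_i\big(a_i+\sT(e_i)\big)e_i .
$$
By Theorem \ref{cyl-thm}, the coefficients have the same joint law as the
coordinates of $y$ under $\rho$. Hence the series converges almost surely in
$E$, and $T\mu=\rho$. For $m\le n$, write
$$
T_n-T=(T_n-\pi_mT_n)+\pi_m(T_n-T)+(\pi_mT-T).
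$$
The outer terms have the laws of $\pi_ny-\pi_my$ and $\pi_my-y$, so they are
small in probability for large $m$, uniformly in $n$. For fixed $m$ the middle
term tends to zero. Thus $T_n\to T$.

Each $T_n$ satisfies (\ref{cyc}) and, by Caffarelli's theorem, the bound in (2).
Translations by elements of $H$ preserve convergence in probability. So both
properties pass to the limit, the second by Fatou's lemma applied to the
coordinates.

Let $\ell\in E^\star$. Letting $n\to\infty$ in $\langle\pi_ny,\ell\rangle$ and
in $\langle\pi_nT,\ell\rangle$, we find a constant $a(\ell)$ such that
$\langle y,\ell\rangle=a(\ell)+Y_\ell$ and
$\langle T,\ell\rangle=a(\ell)+\sT(\ell)$. The first identity shows that
$a(\ell)$ is the mean of $\ell$, and that the process $Y$ depends only on $\rho$
and $H$. By Theorem \ref{cyl-thm} the same is true of $\sT$, and the second
identity proves (3).
\end{proof}

\section{The case of abstract Wiener space}

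\subsection{Optimality and symmetries}
The map just constructed extends the known one.

\begin{corollary}
In Theorem \ref{main-thm} take $E=W$, and assume that
$$
d_H(\mu,\rho)^2=\inf_\beta\int|w-y|_H^2\,d\beta(w,y)<\infty,
$$
where $\beta$ runs over the couplings of $\mu$ and $\rho$. Then
$\int|T(w)-w|_H^2\,d\mu=d_H(\mu,\rho)^2$. In particular, if $\rho\ll\mu$, then
$T$ is the optimal map of \cite{FU1}.
\end{corollary}
\begin{proof}
Projecting a coupling gives
$\int|T_n-\pi_nw|_H^2\,d\mu=W_2(\pi_n\mu,\pi_n\rho)^2\le d_H(\mu,\rho)^2$. Apply
Fatou's lemma, and then the uniqueness theorem of \cite{FU1}.
\end{proof}

\begin{corollary}
Let $Y$ be an $\alpha$-s.l.c.\ process, and let $O$ be an orthogonal operator of
$H$ such that $(Y_{Oh})$ and $(Y_h)$ have the same law. Then
$\sT(Oh)=\widehat O\,\sT(h)$, where $\widehat O$ is the transformation of Wiener
functionals which replaces each $\delta k$ by $\delta(Ok)$.
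\end{corollary}
\begin{proof}
The uniqueness of the Brenier map gives $\sT_{OF}(Oh)=\widehat O\,\sT_F(h)$. If
$P_{F_n}\to I$ strongly, then so does $P_{OF_n}$, and Theorem \ref{cyl-thm}
applies to both sequences.
\end{proof}

\noindent
For example, let $\mathfrak G$ be any countably infinite group and
$H=\ell^2(\mathfrak G)$. Every translation invariant $\alpha$-s.l.c.\
probability on $\R^{\mathfrak G}$ is then the image of independent Gaussian
variables under an equivariant, cyclically monotone map which is Lipschitz
along $H$.

\subsection{Failure of uniqueness}
For $\rho=\mu$, Theorem \ref{main-thm} gives the identity. We shall construct a
second cyclically monotone map. Each coordinate will be mixed with a noise made
from fast oscillations of further coordinates, and these will in turn be hidden
in the same way. The iteration is reminiscent of Nash's corrugations
\cite{Nash}.

Call a convex function $\Phi(x,z)$ on $\R^n\times\R^m$, $m\ge1$,
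\emph{admissible} if $\nabla\Phi\in L^2(\gamma_{n+m})$ and $\nabla_x\Phi$ maps
$\gamma_{n+m}$ to $\gamma_n$. Write $\bar\Phi(x)=\int\Phi(x,z)\,d\gamma_m(z)$. A
function of $x\in\R^n$ is regarded as a function of the first $n$ coordinates of
any larger space.

\begin{lemma}\label{step-lemma}
Let $\Phi$ be admissible on $\R^n\times\R^m$, let $\eps>0$, and let
$\mathcal F\subset L^1(\gamma_n)$ be finite. There is an admissible $\Phi'$ on
some $\R^{n'}\times\R^{m'}$, with $n'>n$, such that for all $i\le n$ and
$\varphi\in\mathcal F$,
$$
\|\partial_i\Phi'-\partial_i\bar\Phi'\|_1\le\eps,\qquad
\big|\,\|\partial_i\Phi'-\varphi\|_1-\|\partial_i\Phi-\varphi\|_1\big|\le\eps .
$$
\end{lemma}
\begin{proof}
Let $0<c\le1/10$. Choose a smooth convex $\Phi_0$ with bounded gradient such
that $\|\nabla\Phi_0-\nabla\Phi\|_2\le c$. It is obtained by taking the infimal
convolution of $\Phi$ with a large multiple of the norm, and then mollifying.
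For a large integer $N$, introduce variables $u=(u_{jl})$ and $u'=(u'_{jl})$,
with $j\le m$ and $l\le N^6$. Put
\begin{gather*}
\chi_j(u)=\sqrt2\,N^{-3}\sum_l\cos(Nu_{jl}),\\
\Psi(x,u,u')=\Phi_0(x,\chi(u))+\frac c2|x|^2+\frac25\big(|u|^2+|u'|^2\big)
+\frac35\,u\cdot u' .
\end{gather*}
The Hessian of the first term is bounded below by $-O(1/N)I$. The Hessian of the
quadratic form in $(u,u')$ is at least $I/5$. So $\nabla^2\Psi\ge cI$ for large
$N$. Let $m'=mN^6$ and $n'=n+m'$, and give all the variables the standard
Gaussian law. We claim that, for large $N$,
\begin{equation}\label{close}
W_2\big(\text{law of }\nabla_{x,u}\Psi,\ \gamma_{n'}\big)\le c\,(2+\sqrt n).
\end{equation}

We have $\nabla_x\Psi=\nabla_x\Phi_0(x,\chi)+cx$ and $\nabla_u\Psi=g+s$, where
$$
g=\frac45u+\frac35u',\qquad
s_{jl}=-\sqrt2\,N^{-2}\,\partial_{z_j}\Phi_0(x,\chi)\sin(Nu_{jl}).
$$
The vector $g$ is standard Gaussian. Given $(x,g)$, the $u_{jl}$ are independent
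Gaussian variables of variance $9/25$. By its Fourier series, the conditional
law of $Nu_{jl}$ modulo $2\pi$ is within $O(e^{-N^2/6})$ of the uniform law in
total variation. Hence, outside an event of probability $O(N^6e^{-N^2/6})$,
these phases coincide with independent uniform angles $\vartheta_{jl}$ which are
independent of $(x,g)$. Replace the phases by these angles. Since $|s|=O(N)$ and
$\nabla\Phi_0$ is bounded, this changes $\nabla_{x,u}\Psi$ by $o(1)$ in $L^2$.

Now condition on $x$ and on all the $\cos\vartheta_{jl}$. This fixes
$\nabla_x\Psi$ and the $|s_{jl}|$, while the signs of the $s_{jl}$ remain
independent and symmetric. The conditional density of $g_{jl}+s_{jl}$ with
respect to $\gamma_1$ has second moment $\cosh(s_{jl}^2)$, so its relative
entropy is at most $s_{jl}^4/2$. By Talagrand's inequality \cite{Tal}, the
squared $W_2$ distance from the conditional law of $g+s$ to $\gamma_{m'}$ is at
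most $\sum s_{jl}^4=O(N^{-2})$. Finally $\chi$ is independent of $x$ and
converges in law to $\gamma_m$. So the law of $\nabla_x\Psi$ converges in $W_2$
to that of $\nabla_x\Phi_0(x,z)+cx$, which is within $c(1+\sqrt n)$ of
$\gamma_n$. This proves (\ref{close}). The same convergence shows that, for
large $N$, all $i\le n$ and all $\varphi\in\mathcal F$,
\begin{equation}\label{track}
\|\partial_i\Psi\|_2\le2,\qquad
\big|\,\|\partial_i\Psi-\varphi\|_1-\|\partial_i\Phi-\varphi\|_1\big|\le3c .
\end{equation}

By (\ref{close}), there is a probability $\nu$ on $\R^{n'}\times\R^{m'}$ with
first marginal $\gamma_{n'}$ which is within $c(2+\sqrt n)$ of
$(\nabla\Psi)\gamma$. Let $T_\nu=\nabla\Phi'$; then $\Phi'$ is admissible. Lemma
\ref{gap-lemma} gives $\int\cD(w,\nabla\Phi'(w))\,d\gamma\le Cc$, where
$w=(x,u,u')$ and, from now on, $C$ depends only on $n$. Take $z=\pm te_i$ in the
definition of $\cD$, with $0<t\le1$ and $i\le n$. By convexity,
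$$
|\partial_i\Phi'-\partial_i\Psi|(w)\le t^{-1}\cD(w,\nabla\Phi'(w))
+\partial_i\Psi(w+te_i)-\partial_i\Psi(w-te_i).
$$
The last difference has integral
$2e^{-t^2/2}\int\partial_i\Psi\,\sinh(tw_i)\,d\gamma\le Ct$. Taking $t=\sqrt c$,
we get $\|\partial_i\Phi'-\partial_i\Psi\|_1\le C\sqrt c$. Since
$\partial_i\Psi$ does not depend on $u'$, it follows that
$\|\partial_i\Phi'-\partial_i\bar\Phi'\|_1\le2C\sqrt c$. Together with
(\ref{track}), this proves the lemma for small $c$.
\end{proof}

\begin{thm}\label{nonunique-thm}
There is a cyclically monotone map $\Theta:W\to W$, not almost surely equal to
the identity, such that $\Theta\mu=\mu$. It is a coordinatewise limit in
$L^1(\mu)$ of gradients of convex cylindrical functions.
\end{thm}
\begin{proof}
Start from the admissible function $\Phi^0(x,z)=\frac25(x^2+z^2)+\frac35xz$ on
$\R\times\R$. It satisfies $\|\partial_1\Phi^0-x_1\|_1=\sqrt{4/(5\pi)}>1/2$.
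Given $\Phi^k$ on $\R^{n_k}\times\R^{m_k}$, let $\Phi^{k+1}$ be provided by
Lemma \ref{step-lemma}, with $\eps_k=2^{-k-3}$ and with $\mathcal F$ consisting
of $x_1$ and the functions $\partial_i\bar\Phi^k$, $i\le n_k$. For $i\le n_k$,
Jensen's inequality gives
$$
\|\partial_i\bar\Phi^{k+2}-\partial_i\bar\Phi^{k+1}\|_1
\le\|\partial_i\Phi^{k+2}-\partial_i\bar\Phi^{k+1}\|_1\le\eps_k+\eps_{k+1}.
$$
Put $x_i=\delta e_i$. Then $\partial_i\bar\Phi^k$ converges in $L^1(\mu)$ to a
variable $\Theta_i$. Since $\|\partial_i\Phi^k-\partial_i\bar\Phi^k\|_1\to0$ and
each $\Phi^k$ is admissible, the $\Theta_i$ are independent standard Gaussian
variables. Hence $\Theta=\sum_i\Theta_ie_i$ converges almost surely in $W$ and
has law $\mu$. The functions $\bar\Phi^k$ are convex, so (\ref{cyc}) holds in
the limit. Finally $\|\Theta_1-x_1\|_1\ge1/2-\sum_k\eps_k=1/4$.
\end{proof}

\begin{remark}
We do not know whether the map of Theorem \ref{main-thm} is the only cyclically
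monotone transport onto $\rho$ that is Lipschitz along $H$. Nor do we know
whether the convergence persists for all log-concave targets with bounded
covariance. Theorem \ref{heat-thm} holds for them, but the estimate
(\ref{local}) uses the lower bound on $V''$.
\end{remark}

\end{document}
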